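# Generalized Value Iteration for Undiscounted Nonlinear Systems With Hölder Random Errors: Order-Sharp Error Bounds and a Transition at Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper enlarges the class of approximation errors under which generalized value iteration is nearly optimal for discrete-time nonlinear systems. When the exact iterates at the next state are at most $\gamma-1$ times the utility, the criterion of Wei and Liu admits relative errors of order $1/\gamma$. We show that only the bias has to be this small. Suppose that the rest of the error is conditionally centered, sub-Gaussian of size $\sigma$, and $\alpha$-Hölder in $d$ features of the state that need about $m\le\gamma$ steps to change. With any fixed confidence, its relative effect on an iterate, uniformly in the state, is at most of order $\gamma\sigma\sqrt d\,w$, provided this quantity is small. Here $w=m^{-\min\{\alpha,1/2\}}$, with an extra factor $(\log_2 2m)^{3/4}$ at $\alpha=1/2$. Examples attain this order, including the logarithm. For sampled systems with period $h$, linear growth and quadratic cost bounds, the tolerance for centered Lipschitz errors rises from order $h$ to order $\sqrt h$.

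**Keywords:** Adaptive dynamic programming, value iteration, approximation errors, nonlinear system, optimal control, chaining.

## 1. INTRODUCTION

The Hamilton-Jacobi-Bellman equation of a nonlinear system can rarely be solved exactly. Adaptive dynamic programming (ADP) therefore solves it iteratively and stores each iterate in an approximation structure (Bertsekas and Tsitsiklis [1996]). Every iteration adds an error, and in undiscounted problems there is no discount factor to damp these errors.

For value iteration, the standard substitute for discounting is a bound on the performance index function by a multiple of the utility (Lincoln and Rantzer [2006]). On this basis, Liu and Wei [2013] treated a uniform relative error. Wei and Liu [2014] allowed a positive semi-definite initial function and errors that vary with the iteration. Related bounds appear in Wei et al. [2014] and Liu et al. [2015]. Heydari [2016] and [2018] proved boundedness and stability for errors below a fraction of the state cost. Granzotto et al. [2026] give stability and near-optimality results for exact iterations, and leave errors to future work. These error analyses use only the size of the errors. For a system sampled with period $h$, they ask for relative accuracy of order $h$.

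Errors due to fresh samples or randomized rounding have nearly zero mean, so one may hope that they cancel. In discounted problems, cancellation has been obtained by changing the algorithm (Azar et al. [2012]). In plain value iteration the minimization works against it, because it steers the state toward places where the errors happen to be negative. Seeger [2019] studies a similar effect for randomly forced Hamilton-Jacobi equations. The question is how much cancellation survives.

This paper answers that question for sub-Gaussian errors with Hölder regularity. First, the main theorem of Wei and Liu [2014] is extended: pointwise boundedness in probability holds when the criterion is imposed on the bias alone. Second, under a bound on the speed of the state, a new criterion gives two-sided bounds that hold uniformly in the state with high probability. For small errors and exact minimization, it also gives a nearly optimal periodic control law. Third, the bound for the iterates is shown to have the best possible order. Finally, the assumptions are verified for sampled systems.

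## 2. PROBLEM FORMULATION

We study the system

$$x_{k+1}=F(x_k,u_k),\quad k=0,1,\ldots, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. For a utility function $U$, the optimal performance index function is

$$J^*(x_0)=\inf_{u_0,u_1,\ldots}\sum_{k=0}^\infty U(x_k,u_k). \tag{2}$$

Given a positive semi-definite function $\Psi$, the exact iteration is

$$V_0=\Psi,\quad V_{i+1}=TV_i,\quad (TV)(x)=\inf_u\{U(x,u)+V(F(x,u))\}. \tag{3}$$

**Assumption 1.** $F(0,0)=0$, $U$ is positive definite, and the infimum in $TV_i$ is attained. There are constants $0<\varphi_i<\infty$ such that, for all $x$, $u$ and $i\ge0$,

$$V_i(F(x,u))\le\varphi_iU(x,u). \tag{4}$$

Put $\lambda_i=\ln(1+1/\varphi_i)$. Most results also use a constant $\gamma\ge2$ with

$$1+\varphi_i\le\gamma\quad\text{for all } i, \tag{5}$$

which implies $\lambda_i\ge1/\gamma$.

Theorem 4 of Wei and Liu [2014] assumes (4) and considers approximate iterates with $\hat V_i\le\vartheta_iT\hat V_{i-1}$. It states that they approach a finite neighborhood of $J^*$ if

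$$\vartheta_{i+1}\le q_i(1+1/\varphi_i),\quad 0<q_i<1. \tag{6}$$

Its proof gives an upper bound, and uses $\sup_iq_i<1$ and $\sup_i\vartheta_i<\infty$. We read the theorem with these two conditions. Our aim is to weaken (6).

## 3. GENERALIZED VALUE ITERATION ALGORITHM WITH RANDOM APPROXIMATION ERRORS

This section introduces the error model, proves the new criterion, and shows that its order is sharp. Below, $C$ and $c$ are positive constants that depend only on the exponent $\alpha$ and may change between occurrences. A statement holds with probability at least $p$ if it holds on an event of probability at least $p$.

### 3.1 Derivation of the Algorithm With Random Approximation Errors

Let $\hat V_0=\Psi$ and, for $i\ge1$,

$$\hat V_i(x)=e^{\varepsilon_i(x)}(T\hat V_{i-1})(x),\qquad \varepsilon_i=b_i+\xi_i. \tag{7}$$

The function $\varepsilon_i$ collects the errors of the critic and action networks. We call $b_i$ the bias and $\xi_i$ the fluctuation.

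Let $(\mathcal F_i)$ be a filtration. A random variable $Z$ is *$s$-sub-Gaussian at step $i$* if it is $\mathcal F_i$-measurable and $\mathbb E[e^{tZ}\mid\mathcal F_{i-1}]\le e^{s^2t^2/2}$ for all real $t$. By Hoeffding's lemma, the inequality holds if $|Z|\le s$ and $\mathbb E[Z\mid\mathcal F_{i-1}]=0$.

**Assumption 2.** There are constants $\beta,B,\sigma\ge0$ such that, for all $x$ and $i\ge1$, $\xi_i(x)$ is $\sigma$-sub-Gaussian at step $i$ and

$$|b_i(x)|\le\min\{\beta,B\lambda_{i-1}\}. \tag{8}$$

The errors may depend on all earlier iterates. The next assumption describes how fast they can vary along a trajectory.

**Assumption 3.** Condition (5) holds. There are a compact subset $\mathcal Y$ of the closed unit ball of $\mathbb R^d$, a map $\chi:\mathbb R^n\to\mathcal Y$, an exponent $0<\alpha\le1$, and a number $m\in\{1,2,4,\ldots\}$ with $m\le\gamma$, such that the following hold.

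(a) $\xi_i=\zeta_i\circ\chi$ for a continuous random function $\zeta_i$ on $\mathcal Y$. For $y,y'\in\mathcal Y$, at step $i$, the value $\zeta_i(y)$ is $\sigma$-sub-Gaussian and the increment $\zeta_i(y)-\zeta_i(y')$ is $\sigma|y-y'|^\alpha$-sub-Gaussian.

(b) For all $x$, $u$ and $i\ge1$,

$$m^2|\chi(F(x,u))-\chi(x)|^2\,V_i(x)\le\gamma\,U(x,u). \tag{9}$$

Thus a step costing $V_i(x)/\gamma$ moves the features by at most $1/m$. Faster motion is allowed at higher cost, and the controls need not be bounded.

Define

$$w=\begin{cases}m^{-1/2},&\alpha>1/2,\\ m^{-1/2}(\log_22m)^{3/4},&\alpha=1/2,\\ m^{-\alpha},&\alpha<1/2,\end{cases} \tag{10}$$

and, for $0<\delta<1$,

$$A=C_\alpha\,\gamma\sigma\Big(\sqrt d\,w+\sqrt{\ln(2/\delta)/m}\Big). \tag{11}$$

The constant $C_\alpha$ depends only on $\alpha$ and is fixed in Lemma 3.

### 3.2 Properties of the Algorithm With Random Approximation Errors

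Fix $i\ge1$ and a trajectory $x_0,\ldots,x_i$ of (1). Write $U_k=U(x_k,u_k)$ for $k<i-1$, and $U_{i-1}=U(x_{i-1},u_{i-1})+\Psi(x_i)$. Induction on (7) gives

$$\hat V_i(x_0)=\inf_{u_0,\ldots,u_{i-1}}\sum_{k<i}e^{S_k}U_k,\qquad S_k=\sum_{j=0}^k\varepsilon_{i-j}(x_j). \tag{12}$$

Likewise, $V_i(x_0)$ is the minimum of $\sum_{k<i}U_k$. A trajectory attaining it is called optimal.

Since $\hat V_i(0)=V_i(0)=0$, we consider $x_0\ne0$, for which $V_i(x_0)>0$. We treat $V_i(x_0)$ as a budget and measure time by the fraction that remains:

$$t_k=\max\Big\{0,\;1-\frac{\sum_{j<k}U_j}{V_i(x_0)}\Big\},\qquad\tau_k=-\ln t_k. \tag{13}$$

**Lemma 1.** Let Assumption 1 hold.

(a) On every trajectory $t_i=0$, and whenever $t_{k+1}>0$,

$$\tau_{k+1}-\tau_k\ge\max\{U_k/V_{i-k}(x_k),\ \lambda_{i-k-1}\}. \tag{14}$$

(b) Let $g$ be nondecreasing. If one optimal trajectory has $S_k\le g(\tau_k)$ whenever $t_k>0$, then
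$$\hat V_i(x_0)\le V_i(x_0)\int_0^\infty e^{g(s)-s}\,ds.$$
If every trajectory has $S_k\ge-g(\tau_k)$ whenever $t_k>0$, then
$$\hat V_i(x_0)\ge V_i(x_0)\int_0^\infty e^{-g(s)-s}\,ds.$$

**Proof.** Every trajectory costs at least $V_i(x_0)$, so $t_i=0$. If $t_{k+1}>0$, then $k\le i-2$. The principle of optimality and (4) give
$$t_kV_i(x_0)\le V_{i-k}(x_k)\le(1+\varphi_{i-k-1})U_k.$$
Hence
$$\frac{t_{k+1}}{t_k}=1-\frac{U_k}{t_kV_i(x_0)}\le1-\frac{U_k}{V_{i-k}(x_k)}\le e^{-\lambda_{i-k-1}},$$
which proves (14).

For (b), note that $U_k\ge(t_k-t_{k+1})V_i(x_0)$, with equality on optimal trajectories. Insert this in (12). Then use $t_k-t_{k+1}=\int_{\tau_k}^{\tau_{k+1}}e^{-s}ds$ and the monotonicity of $g$. ∎

The next lemma is a version of the convergence estimate of Lincoln and Rantzer [2006].

**Lemma 2.** Let Assumption 1 and (5) hold, and put $\kappa_i=(1-e^{-(i-1)/\gamma})^{-1}$. Then $\kappa_i^{-1}J^*\le V_i\le\kappa_iJ^*$ for $i\ge2$.

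**Proof.** The functions $V_i^0=T^i0$ increase to a limit $V_\infty\le J^*$, and $V_i^0\le V_i$. For $l>i\ge1$, Lemma 1(a) with horizon $l$ gives $t_i\le e^{-i/\gamma}$ on every trajectory. Thus $V_l\le\kappa_{i+1}V_i^0$, and so $V_i^0\le V_\infty\le\kappa_{i+1}V_i^0$.

The operator $T$ is monotone, and $T(aV)\le aTV$ for $a\ge1$. Applying $T$ and letting $i\to\infty$ gives $TV_\infty=V_\infty$. Choosing the $k$th control within $\epsilon2^{-k}$ of the infimum in this equation shows that $J^*\le V_\infty+2\epsilon$. Therefore $V_\infty=J^*$, and both bounds follow. ∎

We need a form of the maximal Azuma-Hoeffding inequality. Let $Z_j$ be $s_j$-sub-Gaussian at step $i-j$, with deterministic $s_j$ and $\sum_{j<L}s_j^2\le v$. Terms at steps below $1$ are set to zero. Then, for $z>0$,

$$\mathbb P\Big(\max_{k<L}\Big|\sum_{j\le k}Z_j\Big|>\sqrt{8vz}\Big)\le2e^{-z}. \tag{15}$$

Indeed, summing in order of increasing step gives a martingale that stays in $[-\sqrt{2vz},\sqrt{2vz}]$ with probability at least $1-2e^{-z}$. Each sum in (15) is a difference of two of its values.

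**Theorem 1.** Let Assumptions 1 and 2 hold with $B<1$. Only the upper bound on $b_i$ in (8) is required, and (7) may be relaxed to $0\le\hat V_i\le e^{\varepsilon_i}T\hat V_{i-1}$.

(a) If all $\xi_i$ vanish, then $\hat V_i\le e^\beta V_i/(1-B)$ for all $i$.

(b) If (5) holds, then for any $\sigma$ and $0<\delta<1$ there is a finite $K_0$, depending only on $\beta$, $B$, $\sigma^2\gamma$ and $\delta$, with the following property. For each $i$ and $x$, we have $\hat V_i(x)\le K_0V_i(x)$ with probability at least $1-\delta$.

**Proof.** The relaxation turns (12) into an upper bound, which suffices. Fix an optimal trajectory, which is deterministic. By (8) and (14), whenever $t_k>0$,

$$\sum_{j\le k}b_{i-j}(x_j)\le\beta+B\sum_{j<k}\lambda_{i-j-1}\le\beta+B\tau_k. \tag{16}$$

Lemma 1(b) gives (a).

For (b), apply (15) to $Z_j=\xi_{i-j}(x_j)$ for each integer $\nu\ge1$, with $L=\lfloor\nu\gamma\rfloor$ and $z=\ln(2\nu(\nu+1)/\delta)$. The failure probabilities sum to at most $\delta$. Given $k$, take $\nu=\lceil(k+1)/\gamma\rceil\le\tau_k+2$. Then $S_k\le g(\tau_k)$ with
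$$g(s)=\beta+Bs+\sigma\sqrt{8\gamma(s+2)\ln\big(2(s+3)^2/\delta\big)}.$$
Since $B<1$, the integral $K_0=\int_0^\infty e^{g(s)-s}ds$ is finite. ∎

*Remark 1.* Part (a) covers the criterion of Wei and Liu [2014]. Under (6), choose $\beta>0$ with $\vartheta_i\le e^\beta$, and put $\eta=-\ln\sup_iq_i$. A minimum is at most a weighted average, so
$$\ln\vartheta_{i+1}\le\min\{\beta,\lambda_i-\eta\}\le\frac{\beta}{\beta+\eta}\lambda_i.$$
Hence $B=\beta/(\beta+\eta)<1$ works. Part (b) shows that only the bias has to obey the criterion.

Near-optimality also requires a lower bound. For this the fluctuations must be controlled on all trajectories at once, including those selected with knowledge of the errors.

**Lemma 3.** The constant $C_\alpha$ can be chosen so that the following holds under Assumption 3. For each $i_0$, with probability at least $1-\delta$,

$$\Big|\sum_{j=0}^k\zeta_{i-j}(y_j)\Big|\le A\Big(1+\frac{k+\mathcal E}{2\gamma}\Big),\qquad\mathcal E=m^2\sum_{j<k}|y_{j+1}-y_j|^2, \tag{17}$$

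simultaneously for all $i_0-\gamma\le i\le i_0$, all $0\le k<i$, and all $y_0,\ldots,y_k\in\mathcal Y$.

**Proof.** *Step 1: fixed paths.* Set $\zeta_j=0$ for $j\le0$, and write $m=2^p$. For an integer $\nu\ge1$, let $L=\nu m$. Equip sequences $y=(y_0,\ldots,y_{L-1})$ in $\mathbb R^d$ with the norm $\|y\|^2=L^{-1}\sum_k|y_k|^2$.

For $y\in\mathcal Y^L$, let $G(y)$ be the vector of the sums $\sum_{j\le k}\zeta_{i_0-j}(y_j)$, $k<L$. By (15) and Jensen's inequality, for fixed $y,y'\in\mathcal Y^L$ each of the bounds

$$|G(y)|_\infty\le\sigma\sqrt{8Lz},\qquad|G(y)-G(y')|_\infty\le\sigma\|y-y'\|^\alpha\sqrt{8Lz} \tag{18}$$

fails with probability at most $2e^{-z}$.

*Step 2: decomposition by scales.* Let $y\in\mathcal Y^L$ satisfy $\sum_k|y_{k+1}-y_k|^2\le\nu/m$. Expand $y$ in the normalized cosine basis $k\mapsto\cos(\pi l(k+\frac12)/L)$, $0\le l<L$, with coefficients $\tilde y_l\in\mathbb R^d$. This basis diagonalizes the difference form:
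$$\frac1L\sum_k|y_{k+1}-y_k|^2=\sum_l4\sin^2\Big(\frac{\pi l}{2L}\Big)|\tilde y_l|^2.$$
As $\sin(\pi l/2L)\ge l/L$, we get $\sum_l(2l/\nu)^2|\tilde y_l|^2\le1$.

Let $\Pi_j$ project onto the frequencies $l<\min\{\nu2^j,L\}$, and let $\Pi_{-1}=0$. The range of $\Pi_j$ has dimension $D_j=d\nu\min\{2^j,m\}$. The numbers $a_j=2^j\|\Pi_jy-\Pi_{j-1}y\|$ satisfy
$$a_0\le1,\qquad\sum_{j\ge1}a_j^2\le1,\qquad a_j=0\ \text{ for }j>p.$$
Put $\eta=(p+1)^{-1/2}$ if $\alpha=1/2$, and $\eta=1$ otherwise. Define $\bar a_j=\eta+\sum_l2^{-|l-j|}a_l$. Then

$$\bar a_j\le4,\qquad\sum_{j\le p}\bar a_j\le(p+1)\eta+3\sqrt{2(p+1)}. \tag{19}$$

*Step 3: coding.* Starting from $Q_{-1}=0$, define in cosine coordinates
$$Q_j=Q_{j-1}+\eta2^{-j}D_j^{-1/2}z_j,\qquad z_j\in\mathbb Z^{D_j},$$
where $z_j$ is obtained by rounding, so that $\|Q_j-\Pi_jy\|\le\eta2^{-j-1}$. Then $\|Q_j-Q_{j-1}\|\le2^{-j}(a_j+2\eta)$, and hence $|z_j|_1\le D_j(2+a_j/\eta)$.

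Let $y^j$ be a point of $\mathcal Y^L$ nearest to $Q_j$, chosen by a fixed rule. Then
$$\|y-y^j\|\le2\|y-Q_j\|\le\eta2^{-j}+2\sum_{l>j}2^{-l}a_l.$$
In particular, $y^j\to y$. Give the string $(z_0,\ldots,z_j)$ the length $\ell_j=\sum_{l\le j}(|z_l|_1+2D_l)$. The preceding estimates give $\ell_0\le32d\nu/\eta$ and

$$\begin{aligned}\|y^j-y^{j-1}\|&\le4\bar a_j2^{-j},&\ell_j&\le8d\nu2^j\bar a_j/\eta&&(1\le j\le p),\\ \|y^j-y^{j-1}\|&\le3\eta2^{-j},&\ell_j&\le36d\nu m(j-p)/\eta&&(j>p).\end{aligned} \tag{20}$$

*Step 4: union bound.* We have $\sum_{z\in\mathbb Z}e^{-|z|-2}<1/3$ and $D_l\ge\nu$. So the sum of $e^{-\ell_j}$ over all $\nu$, all $j$ and all integer strings is at most $\sum_{\nu\ge1}\sum_{j\ge0}3^{-\nu(j+1)}<1$.

For given $\nu$, a string determines $y^0,\ldots,y^j$. Put $\Lambda=\ln(2/\delta)$ and apply (18) with $z=\ell_j+\Lambda$. Use the first bound for $y^0$ when $j=0$, and the second for $(y^j,y^{j-1})$ when $j\ge1$. All these bounds hold together with probability at least $1-\delta$.

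On this event, telescoping, the continuity of $G$, and (20) give
$$|G(y)|_\infty\le C\sigma\sqrt L\Big[\sqrt\Lambda+\sqrt{\frac{d\nu}\eta}\Big(1+\sum_{j=1}^p2^{j(\frac12-\alpha)}\bar a_j^{\,\alpha+\frac12}+\eta^\alpha m^{\frac12-\alpha}\Big)\Big].$$
By (19), the inner parenthesis is at most $C$ for $\alpha>1/2$, at most $Cm^{1/2-\alpha}$ for $\alpha<1/2$, and at most $C\sqrt{p+1}$ for $\alpha=1/2$. In the last case $\eta^{-1/2}=(p+1)^{1/4}$. In all three cases,
$$|G(y)|_\infty\le HL,\qquad H=C\sigma\big(\sqrt d\,w+\sqrt{\Lambda/m}\big).$$

*Step 5: arbitrary paths.* Given $y_0,\ldots,y_k$, take $\nu=\lceil(k+1+\mathcal E)/m\rceil$ and repeat $y_k$ up to length $L$. For $i=i_0$, this bounds the left side of (17) by $2H(m+k+\mathcal E)$.

For $i=i_0-s$ with $1\le s\le\gamma$, prefix $s$ copies of $y_0$ and subtract the sum over the prefix. The bound becomes $2H(4\gamma+k+\mathcal E)$. So (17) holds with $A=8\gamma H$, which fixes $C_\alpha$. ∎

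Lemmas 1–3 now give the main result.

**Theorem 2.** Let Assumptions 1–3 hold, let $A$ be given by (11), and suppose that

$$A+B<1. \tag{21}$$

For each $i_0$, with probability at least $1-\delta$,

$$\frac{e^{-A-\beta}}{1+A+B}\,V_i(x)\le\hat V_i(x)\le\frac{e^{A+\beta}}{1-A-B}\,V_i(x) \tag{22}$$

for all $x\in\mathbb R^n$ and all $i\ge2$ with $i_0-\gamma\le i\le i_0$. In particular, with $K=e^{A+\beta}/(1-A-B)$,

$$(K\kappa_i)^{-1}J^*\le\hat V_i\le K\kappa_iJ^*, \tag{23}$$

where $\kappa_i\to1$ geometrically.

**Proof.** Work on the event of Lemma 3. Take any trajectory and any $k$ with $t_k>0$, and put $y_j=\chi(x_j)$. By (14) and (9),
$$k\le\gamma\tau_k,\qquad\mathcal E\le\gamma\sum_{j<k}\frac{U_j}{V_{i-j}(x_j)}\le\gamma\tau_k.$$
Estimate (16) holds on every trajectory, and also for $-b_i$. Together with (17), it gives

$$|S_k|\le A+\beta+(A+B)\tau_k. \tag{24}$$

This step does not use (21). Lemma 1(b) with $g(s)=A+\beta+(A+B)s$ gives (22), and Lemma 2 gives (23). ∎

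*Remark 2.* Let $\varphi_i=\gamma-1$, and fix $\alpha$, $d$, $\delta$ and $B<1$. Criterion (6) admits errors of order $1/\gamma$. Criterion (21) admits a bias of that order together with fluctuations of order $1/(\gamma w)$. The gain $1/w$ grows without bound with $m$, although the algorithm is unchanged.

We turn to the control law. Following the idea of Scherrer and Lesner [2012] for discounted problems, we use the last $N$ laws periodically.

**Theorem 3.** Under the hypotheses of Theorem 2, suppose that $\hat v_j(x)$ attains the infimum in $(T\hat V_j)(x)$ for all $j$ and $x$. Let $1\le N\le i-2$ and $\kappa=\kappa_{i-N}$, and suppose that
$$\theta=K(A+B)<1,\qquad q=K^3\kappa^2e^{-(1-\theta)N/(K\gamma)}<1.$$
Apply $\hat v_{i-1},\hat v_{i-2},\ldots,\hat v_{i-N}$ in this order, repeatedly. Then, with probability at least $1-\lceil N/\gamma\rceil\delta$, for all $x_0$ and all integers $l\ge0$,

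$$J^*(x_{lN})\le q^lJ^*(x_0),\qquad\sum_{k=0}^\infty U(x_k,u_k)\le\frac{K^2\kappa}{(1-\theta)(1-q)}J^*(x_0). \tag{25}$$

**Proof.** Intersect $\lceil N/\gamma\rceil$ events of Lemma 3, so that (17), (22) and (23) hold for the indices $i-N,\ldots,i$.

Let $x_0\ne0$. Along the first period, put $S_{-1}=0$, $r_k=e^{S_{k-1}}\hat V_{i-k}(x_k)$ and $\hat\tau_k=\ln(r_0/r_k)$. By (7), $r_k-r_{k+1}=e^{S_k}U_k$. If $r_{k+1}>0$, then
$$\hat\tau_{k+1}-\hat\tau_k=\ln\big(1+U_k/\hat V_{i-k-1}(x_{k+1})\big).$$
By (4) and (22), this is at least $\ln(1+1/(K\varphi_{i-k-1}))\ge\lambda_{i-k-1}/K$. It is also at least $U_k/(T\hat V_{i-k-1})(x_k)\ge U_k/(KV_{i-k}(x_k))$.

Thus $K\hat\tau_k$ satisfies (14). The derivation of (24) then gives $e^{-S_k}\le Ke^{\theta\hat\tau_k}$ whenever $r_k>0$. Consequently,
$$\sum_{k<N}U_k=\sum_{k<N}e^{-S_k}(r_k-r_{k+1})\le Kr_0\int_0^\infty e^{(\theta-1)s}ds\le\frac{K^2\kappa}{1-\theta}J^*(x_0).$$
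Also $\hat V_{i-N}(x_N)=e^{-S_{N-1}}r_N\le Kr_0e^{-(1-\theta)\hat\tau_N}$, and $\hat\tau_N\ge N/(K\gamma)$. By (23), $J^*(x_N)\le qJ^*(x_0)$.

Both estimates are trivial for $x_0=0$. Applying them to successive periods proves (25). ∎

The cost factor in (25) tends to $1$ as $A,B,\beta\to0$ and $N/\gamma,(i-N)/\gamma\to\infty$.

### 3.3 Sharpness of the Error Bound

Put $a=\gamma\sigma\sqrt d\,w$. For zero bias, fixed $\delta$ and small $a$, Theorem 2 bounds the relative error by a multiple of $a$. The next theorem shows that this order is attained.

**Theorem 4.** For each $0<\alpha\le1$ there is $c_\alpha>0$ with the following property. Let $\gamma\ge2$, let $m\le\gamma$ be a power of two, let $d$ be even, and let $\sigma>0$. There are a system and bounded i.i.d. error functions satisfying Assumptions 1–3, with $b_i=0$ and $\Psi=J^*$, and a state $x_0\ne0$, such that for every $i\ge3\gamma$,

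$$\hat V_i(x_0)\le\big(1-c_\alpha\min\{1,a\}\big)J^*(x_0) \tag{26}$$

with probability at least $c_\alpha$.

**Proof.** Errors that satisfy the assumptions for one $\sigma$ do so for any larger $\sigma$. We may therefore assume that $a$ is below a small constant depending on $\alpha$.

*Step 1: the system.* Let $D=d/2$, $\rho=1-1/\gamma$ and $\iota=\sqrt{-1}$. For $x\in\mathbb C^D$ and $u\in\mathbb R^D$, define $F(0,u)=0$ and

$$F^{(l)}(x,u)=\sqrt\rho\,x^{(l)}e^{\iota u^{(l)}/(m|x|)},\qquad U(x,u)=\frac{\max\{|x|^2,|u|_\infty^2\}}{\gamma},\qquad\Psi(x)=|x|^2. \tag{27}$$

Then $V_i=J^*=|x|^2$, and (4) holds with $\varphi_i=\gamma-1$. Let $\chi(x)=D^{-1/2}(e^{\iota\arg x^{(l)}})_{l\le D}$, with $\arg0=0$, and let $\mathcal Y$ be its range. One step from $x\ne0$ changes $\chi$ by at most $|u|_\infty/(m|x|)$, so (9) holds.

Take $x_0=(1,\ldots,1)$. Any angle sequences that start at $0$ and move by at most $1/m$ per step are realized by an optimal trajectory. On it, $t_k=\rho^k$ for $k<i$.

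*Step 2: the errors.* Choose $R$ block lengths as follows.

- For $\alpha<1/2$, let $R=1$ and $L_1=2$.
- For $\alpha>1/2$, let $R=1$ and $L_1=2m$.
- For $\alpha=1/2$, let $R=1+\lfloor\log_{128}m\rfloor$ and $L_j=2m\cdot128^{1-j}$.

Put $M=\lceil2\sqrt R\rceil$ and $\omega_j=2Mm/L_j$, which is an integer. With independent uniform phases $\Theta_{i,j}$, let
$$f_i(\psi)=\sum_{j=1}^R\omega_j^{-\alpha}\cos(\omega_j\psi+\Theta_{i,j}).$$
Then $\mathbb Ef_i(\psi)=0$ and $|f_i|\le4$. With $r=|e^{\iota\psi}-e^{\iota\psi'}|$,
$$|f_i(\psi)-f_i(\psi')|\le\sum_j\omega_j^{-\alpha}\min\{2,\omega_jr\}\le4r^\alpha.$$
For $\alpha=1/2$, the last bound follows by splitting the sum at $\omega_jr=2$ into two geometric series.

Using independent copies $f_i^{(l)}$, define
$$\xi_i(x)=\frac\sigma{4\sqrt D}\sum_{l=1}^Df_i^{(l)}(\arg x^{(l)}).$$
Hoeffding's lemma and Jensen's inequality give Assumptions 2 and 3(a).

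*Step 3: a path that exploits the errors.* Fix $i\ge3\gamma$ and consider one coordinate. Let $L_0$ be the least multiple of $2m$ with $L_0\ge\gamma$, so that $L_0\le i$. At level $j$, divide $\{0,\ldots,L_0-1\}$ into consecutive blocks of length $L_j$.

Start from $\psi^0\equiv0$. Given $\psi^{j-1}$, define for each block $I$ of level $j$
$$\tilde\Theta_{k,j}=\Theta_{i-k,j}+\omega_j\psi_k^{j-1},\qquad s_I=\operatorname{sign}\sum_{k\in I}\sin\tilde\Theta_{k,j}.$$
The increment $\psi^{j-1}_{k+1}-\psi^{j-1}_k$ is constant for $k\in I$. Call $I$ active if its modulus is less than $1/m$. On active blocks put
$$\psi_k^j=\psi_k^{j-1}+s_I\operatorname{dist}(k,L_j\mathbb Z)/(Mm).$$
For all other $k$, put $\psi^j_k=\psi_k^{j-1}$. Finally, let $\psi=\psi^R$.

The path $\psi^{j-1}$ depends only on phases of earlier levels. Hence all $\tilde\Theta_{k,j}$ are independent and uniform modulo $2\pi$, and the $s_I$ are independent fair signs. These signs determine all the paths $\psi^j$.

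For fixed $k<L_0$, the sequence $j\mapsto Mm(\psi^j_{k+1}-\psi_k^j)$ is a simple random walk stopped at $\pm M$. So $|\psi_{k+1}-\psi_k|\le1/m$. By Chebyshev's inequality, each block is active with probability at least $1-R/M^2\ge3/4$.

*Step 4: the expected gain.* Condition on all signs, and let $k$ lie in a block $I$ of level $j$. By symmetry, $\cos\tilde\Theta_{k,j}$ has conditional mean $0$, and $\sin\tilde\Theta_{k,j}$ has conditional mean $s_I\mu_j$, where
$$\mu_j=\frac1{L_j}\,\mathbb E\Big|\sum_{k\in I}\sin\tilde\Theta_{k,j}\Big|\ge(6L_j)^{-1/2}.$$
Here we used $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$, with $\mathbb EX^2=L_j/2$ and $\mathbb EX^4\le3L_j^2/4$.

The conditional mean of $\cos(\omega_j\psi_k+\Theta_{i-k,j})$ is therefore
$$-\mu_js_I\sin\big(\omega_j(\psi_k-\psi_k^{j-1})\big).$$
It vanishes on an inactive block, since all its sub-blocks are inactive. On an active block, the argument of the sine is within $\sum_{l>j}L_l/L_j\le1/127$ of $s_Ih_k$, where $h_k=2\operatorname{dist}(k,L_j\mathbb Z)/L_j\in[0,1]$.

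The mean of $h_k$ over $I$ is $1/2$, and $\sin h_k\ge0.8h_k$. Since $L_j\le2\gamma$, the weight $\rho^k$ varies on $I$ by a factor of at most $16$. Thus, on an active block,
$$\sum_{k\in I}\rho^ks_I\sin\big(\omega_j(\psi_k-\psi_k^{j-1})\big)\ge\Big(\frac1{40}-\frac1{127}\Big)\sum_{k\in I}\rho^k.$$
Times $k\ge L_0$ have $\psi_k=0$ and contribute mean zero. As $\sum_{k<L_0}\rho^k\ge\gamma/2$, we obtain

$$\mathbb E\sum_{k<i}\rho^kf_{i-k}(\psi_k)\le-c\gamma\sum_{j=1}^R\omega_j^{-\alpha}L_j^{-1/2}\le-c\gamma w. \tag{28}$$

For $\alpha\ne1/2$, the last inequality follows from the choice of $L_1$. For $\alpha=1/2$, the sum equals $R(2Mm)^{-1/2}\ge cR^{3/4}m^{-1/2}$.

*Step 5: conclusion.* Use this construction in every coordinate, and put
$$Y=\sum_{k<i}(t_k-t_{k+1})S_k=\sum_{k<i}\rho^k\xi_{i-k}(x_k).$$
By (28), $\mathbb EY\le-c_1a$ for some $c_1=c_1(\alpha)>0$. By (24), for every $\delta$ we have $|Y|\le2A\le Ca\sqrt{\ln(2/\delta)}$ with probability at least $1-\delta$. Hence $\mathbb EY^2\le Ca^2$. The Cauchy-Schwarz inequality then gives $\mathbb P(Y\le-c_1a/2)\ge c_2$ for some $c_2=c_2(\alpha)>0$.

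Take $\delta=c_2/2$, and let $a$ be small enough that $A\le1/2$. With probability at least $c_2/2$, both $Y\le-c_1a/2$ and (24) hold. From (12) and $e^s\le1+s+s^2e^{|s|}$,
$$\frac{\hat V_i(x_0)}{J^*(x_0)}\le1+Y+A^2\int_0^\infty(1+s)^2e^{(1-s)/2}ds\le1-\frac{c_1a}2+Ca^2.$$
For small $a$, this proves (26). ∎

*Remark 3.* System (27) also explains two other restrictions.

- The condition $B<1$ is needed. The constant error $\varepsilon_i=\ln(1/\rho)$ has $B=1$, and (12) gives $\hat V_i\ge iJ^*/\gamma$. The iterates also diverge if $\varepsilon_i\uparrow\ln(1/\rho)$, so (6) does need $\sup_iq_i<1$.
- The upper bounds cannot hold for all iterations at once. Let $\varepsilon_i=\pm\sigma$ with independent fair signs, and let $e^\sigma\rho>1$. After $k+1$ successive plus signs, $\hat V_i\ge(e^\sigma\rho)^kJ^*/\gamma$. Such runs occur almost surely for every $k$.

*Remark 4.* The exponent $3/4$ originates in the matching theorem of Leighton and Shor [1989]. Lemma 3 adapts chaining over ellipsoids (Talagrand [2014]) to dependent errors and to paths of all lengths and energies. The path in Theorem 4 follows the scale-by-scale constructions of Ding and Wirth [2023] and Otto et al. [2025]. The latter obtain the same logarithm for curves in independent Brownian potentials, and Dembin et al. [2025] treat fractional Brownian potentials. Those works concern additive random energies. The contribution here is to reduce the multiplicative, undiscounted recursion (7) to such a problem through (13), and to derive the criterion and its sharpness from that reduction.

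### 3.4 Summary of the Algorithm With Random Approximation Errors

Algorithm 1 collects the design steps. Conditions (4) and (9) can be checked with any upper bound on $V_i$. As in Wei and Liu [2014], an admissible control law supplies one.

**Algorithm 1** Generalized value iteration with separate tolerances for bias and fluctuation

*Initialization:* Choose $\Psi$, and determine $\varphi_i$, $\gamma$, $\chi$, $m$ and $\alpha$. Choose $A$, $B$, $\beta$, $\delta$, the last index $i$ and the period $N$ to satisfy the inequalities in Theorems 2 and 3. Obtain the permitted $\sigma$ from (11).

*Iteration:*

1. Set $\hat V_0=\Psi$ and $j=1$.
2. Compute $\hat v_{j-1}$ and the target $T\hat V_{j-1}$.
3. Fit $\hat V_j$ with bias satisfying (8) and fluctuation satisfying Assumption 3(a).
4. If $j<i$, increase $j$ by one and go to Step 2.
5. Return $\hat V_i$ and the periodic law $\hat v_{i-1},\ldots,\hat v_{i-N}$.

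## 4. EXAMPLE STUDIES

We now verify the assumptions analytically for sampled systems. Let $F(x,u)=x+hf(x,u)$ with $0<h\le1/2$. Let $U$ be positive definite, and let the minima in (3) exist. Suppose that
$$|f(x,u)|\le\ell(|x|+|u|),\qquad U(x,u)\ge\underline c\,h(|x|^2+|u|^2),\qquad V_i(x)\le\bar c\,|x|^2,$$
where $\ell$ and $0<\underline c\le\bar c$ do not depend on $h$ or $i$. Then (4) and (5) hold with
$$\varphi_i=\gamma-1=\frac{2\bar c(1+\ell)^2}{\underline c\,h}.$$

Take $\chi(x)=2^{-1/2}\big(x/|x|,\ |x|/(1+|x|)\big)$ and $\chi(0)=0$, and let $\mathcal Y$ be the closure of its range. For $x\ne0$ we have $|\chi(x')-\chi(x)|\le2|x'-x|/|x|$. Therefore
$$|\chi(F(x,u))-\chi(x)|^2V_i(x)\le8\bar c\,\ell^2h^2(|x|^2+|u|^2)\le4h^2\gamma\,U(x,u).$$
So (9) holds when $m$ is the largest power of two not exceeding $1/(2h)$. For fixed dimension and confidence, and a bias satisfying (8) with fixed $B<1$, the tolerances have the following orders.

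| Error | Criterion | Tolerance |
|---|---|---|
| Arbitrary | (6) | $h$ |
| Fluctuation, $\alpha<1/2$ | (21) | $h^{1-\alpha}$ |
| Fluctuation, $\alpha=1/2$ | (21) | $h^{1/2}(\ln(1/h))^{-3/4}$ |
| Fluctuation, $\alpha>1/2$ | (21) | $h^{1/2}$ |

The torsional pendulum of Wei and Liu [2014] has this form, with $h=0.1$ and
$$f(x,u)=\big(x^{(2)},\ -4.9\sin x^{(1)}-0.2x^{(2)}+u\big).$$
Let $U=h(|x|^2+u^2)$, and let $\Psi$ be a positive semi-definite quadratic form. The feedback $u=4.9\sin x^{(1)}-x^{(1)}-1.8x^{(2)}$ gives $x_{k+1}=((1-h)I+hZ)x_k$ for a fixed matrix $Z$ with $Z^2=0$. Hence $|x_k|$ and $|u_k|$ are at most a fixed multiple of $e^{-kh/2}|x_0|$. This gives $V_i\le\bar c|x|^2$ uniformly in $h\le1/2$ and $i$.

For a concrete error mechanism, consider a critic $|x|^2\exp(W^{\mathsf T}\phi(\chi(x)))$, where $|\phi|\le1$ and $\phi$ is $1$-Lipschitz. After each fit, round the weights independently and without bias to adjacent multiples of $\Delta$. By Hoeffding's lemma, the rounding error satisfies Assumption 3(a) with $\alpha=1$ and $\sigma=\Delta/2$. If the error before rounding satisfies (8) with fixed $B<1$, then (21) permits $\Delta$ of order $\sqrt h$, whereas (6) asks for order $h$. Croci and Giles [2023] found a comparable gain from stochastic rounding for the heat equation, where no minimization acts on the errors.

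## 5. CONCLUSION

This paper has extended the convergence criterion of Wei and Liu [2014] by separating the bias of the approximation error from its fluctuation. The earlier tolerance is needed only for the bias. Under sub-Gaussian, Hölder and speed conditions, the fluctuation may be larger by a factor of order $1/w$ in fixed dimension, and the iterates remain nearly optimal with high probability. With exact minimization, so does a periodic control law. The bound for the iterates has the best possible order in $\sigma$, $\gamma$, $m$ and $d$, and changes form at $\alpha=1/2$. We have not optimized $C_\alpha$, and we make no claim for a single stationary control law.
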